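# Active Local Learning of Angles, Directions and Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

A local learner reports the value of one near-optimal hypothesis at any requested point after reading few labels. Backurs, Blum and Gupta showed that for $L$-Lipschitz functions $[0,1]^d\to[0,1]$, the number of labels need not depend on $L$. We ask what happens when the labels are angles, directions, rotations, or points of some other closed manifold $Y$. The answer is determined by the topology of $Y$.

Let $Y$ be simply connected or a compact connected Lie group, and let $n$ be the least index for which $\pi_n(Y)$ is infinite. Allow the learner an $\alpha L$-Lipschitz hypothesis, whose error may exceed that of the best $L$-Lipschitz map by at most $\epsilon$. If $d\le n$, then every slack $\alpha>1$ permits a number of labels independent of $L$. If $d>n$, the slack that is necessary and sufficient is $\Theta(\epsilon^{-1/n})$. Below this threshold, adaptive algorithms need $\Omega_\epsilon(\sqrt{\log L/\log\log L})$ labels, even under the uniform distribution. Estimating the optimal error has the same threshold.

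## 1 Introduction

Suppose that unlabeled points are plentiful, labels are costly, and predictions are needed at only a few places. We would like these predictions to agree with one good Lipschitz hypothesis, without paying to learn all of it. For labels in $[0,1]$, Backurs et al. (2020) achieve this at a cost independent of the Lipschitz constant. They cut the domain into boxes separated by thin gaps, fit each box separately, and interpolate across the gaps.

The interpolation uses the convexity of $[0,1]$, and many kinds of labels have no such structure. The phase of a radar return lies on a circle, a surface normal lies on a sphere, and the orientation of a rigid body lies in $SO(3)$. This suggests two questions. Which label spaces admit local learning? When a label space does not, how far must the Lipschitz constraint be relaxed to restore it?

To see the difficulty, consider a phase that winds $R$ times across a square of side $R$. Making it constant outside a collar of width one forces all $R$ turns to be undone in the collar, which requires slope of order $R$. This only defeats one algorithm. An active learner may read labels anywhere, estimate the large-scale winding, and coordinate its boxes accordingly. We prove that no such coordination succeeds with a bounded number of labels. We also prove that winding and its higher-dimensional analogues are the only obstructions, for a class of manifolds that includes the three examples above.

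Section 2 summarizes the results and Section 3 discusses earlier work. Section 4 gives the algorithms, Section 5 gives the lower bound, and Section 6 lists what remains open. The supporting lemmas are proved in the appendices.

## 2 Our Results

We work with *simple* manifolds $Y$, meaning that $\pi_1(Y)$ acts trivially on every homotopy group, including itself. Simply connected manifolds and connected Lie groups are simple. Let $n=n(Y)$ be the least $j\ge1$ for which $\pi_j(Y)$ is infinite. Equivalently, it is the least positive degree in which $Y$ has a nonzero Betti number (Lemma 7).

Let $\alpha^*(\epsilon)$ be the infimum of the slacks $\alpha\ge1$ at which local learning to accuracy $\epsilon$ is possible with a number of labels bounded independently of $L$. Theorems 2 and 4 give

$$
\alpha^*(\epsilon)=\begin{cases}1&\text{if } d\le n,\\ \Theta(\epsilon^{-1/n})&\text{if } d>n.\end{cases}
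$$

By Theorems 3 and 4, the same formula holds for error estimation.

| Labels | $Y$ | Every slack above 1 suffices | Critical slack otherwise |
|---|---|---|---|
| Angles | $S^1$, tori | $d=1$ | $\Theta(\epsilon^{-1})$ |
| Directions | $S^2$ | $d\le2$ | $\Theta(\epsilon^{-1/2})$ |
| Rotations | $SO(3)$ | $d\le3$ | $\Theta(\epsilon^{-1/3})$ |

In particular, the analogue of the theorem of Backurs et al. is false for angles on the square, even with an arbitrarily large fixed slack. Noncontractible loops alone do not cause this failure, since $SO(3)$ has them too.

Our algorithms read $O(\epsilon^{-2d-2}\log(1/\epsilon))$ labels per query, at any fixed slack above 1 when $d\le n$ and at slack $O(\epsilon^{-1/n})$ when $d>n$. This equals the bound of Backurs et al. for real labels.

## 3 Related Work

**Local Learning and Error Estimation.** Kong and Valiant (2018) and Blum and Hu (2018) estimate the best error in a class from fewer labels than learning requires. Backurs et al. (2020) introduced active local learning, and Blanc et al. (2020) studied it for decision trees. Our algorithm keeps the randomly shifted boxes and boxwise risk minimization of Backurs et al. What is new in it is how the boxes are joined. We know of no earlier results in this model for manifold-valued labels.

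**Local Computation.** The Lipschitz filters of Jha and Raskhodnikova (2013) and Lange et al. (2023) locally repair real-valued functions, for which there is no topological obstruction. A winding argument appears in the lower bound of Chang et al. (2024) for 3-coloring grids. That bound concerns the radius an algorithm can see. Here the algorithm may read labels at any distance, and it may err on part of the domain.

**Quantitative Topology.** Bounding the topology of a Lipschitz map by pulling back differential forms goes back to Gromov (1978). Ferry and Weinberger (2013) showed that finite homotopy groups give Lipschitz homotopies with constants independent of the size of the domain. We use their argument when $d\le n$, and the shadowing principle of Manin (2019) when $d>n$. Both lose a constant factor. For $d\le n$ we reduce that factor to $1+\gamma$ by a sweeping construction. Its one-dimensional case is close to the shortening of loops by Nabutovsky and Rotman (2013).

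**Multiscale Constructions.** Our hard instances are nested stripes, like the laminates of the calculus of variations (Müller, 1999). Their slopes follow the Wright–Fisher model, which we analyze by the standard method of tracing lineages backwards (Kingman, 1982).

## 4 Lipschitz Maps into a Manifold

### 4.1 Problem Setup

Let $Y$ be a simple, closed, connected Riemannian manifold of positive dimension, with distance $\rho$, diameter at most 1, and base point $y_0$. Domains carry the $\ell_\infty$ norm. Implicit constants depend only on $Y$ and $d$, and $\epsilon\in(0,1/2]$.

Let $\mathcal F_L$ be the class of $L$-Lipschitz maps $[0,1]^d\to Y$. For a distribution $\mathcal D$ on $[0,1]^d\times Y$, put

$$
\operatorname{err}(f)=\mathbb E_{(x,y)\sim\mathcal D}\,\rho(f(x),y),\qquad \operatorname{opt}(L)=\min_{f\in\mathcal F_L}\operatorname{err}(f).
$$

An algorithm draws a pool from $\mathcal D$ with the labels hidden, and pays for each label it reads.

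**Local Learning.** All queries share the pool and the random bits, so the answers define one map $\tilde f$. An *$(\alpha,\epsilon)$-local learner* guarantees, for every $\mathcal D$ and with probability at least $2/3$, that

$$\tilde f\in\mathcal F_{\alpha L}\qquad\text{and}\qquad \operatorname{err}(\tilde f)\le\operatorname{opt}(L)+\epsilon .$$

Its cost is the largest number of labels read for one query, including any read during preprocessing.

**Error Estimation.** An *$(\alpha,\epsilon)$-estimator* returns, with probability at least $2/3$, a number in $[\operatorname{opt}(\alpha L)-\epsilon,\ \operatorname{opt}(L)+\epsilon]$.

Taking $\alpha=1$ gives the two tasks of Backurs et al.

### 4.2 Guarantees for Local Learning

The following lemma takes the place of linear interpolation. It is proved in Appendix A. The point is that the width $T$ does not depend on $R$.

**Lemma 1.** *Let $Q\subset\mathbb R^d$ be an axis-parallel cube of integer side $R\ge1$. Every 1-Lipschitz $f:Q\to Y$ has an $\alpha$-Lipschitz extension $f^{\rm ext}:\mathbb R^d\to Y$ that equals $y_0$ at distance at least $T$ from $Q$, where:*

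*(a) if $d\le n$, then $\alpha=1+\gamma$ and $T=O(\gamma^{-2d-1})$, for any $\gamma\in(0,1]$;*

*(b) if $d>n$, then $\alpha=O(R^{1/n})$ and $T=1$.*

Multiply coordinates by $L$, so that we compete with 1-Lipschitz maps on $[0,L]^d$. Take $T$ from Lemma 1 and let $R=\lceil100dT/\epsilon\rceil$.

Fix an $(\epsilon/100)$-net $\mathcal N$, in the uniform distance, inside the set of 1-Lipschitz maps $[0,R]^d\to Y$. To obtain one, round the values on a grid of mesh $\Theta(\epsilon)$ to a $\Theta(\epsilon)$-net of $Y$, and keep one map for each pattern that occurs. This gives $\log|\mathcal N|=O((R/\epsilon)^d\log(1/\epsilon))$. Fix an extension $f^{\rm ext}$ of each $f\in\mathcal N$. For a sufficiently large constant $C$, let

$$m=\lceil C\epsilon^{-2}(R/\epsilon)^d\log(1/\epsilon)\rceil,\qquad J=\lceil L/R+2\rceil^d .$$

> **Algorithm 1: Preprocess**
> 1. Tile $\mathbb R^d$ by a grid of cubes of side $R+2T$, with a uniformly random offset. The *core* of a tile is the concentric cube of side $R$.
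> 2. Draw an unlabeled pool $S$ of $\lceil50Jm/\epsilon\rceil$ points.

> **Algorithm 2: Query$(x)$**
> 1. Let $Q$ be the core of the tile containing $x$. If $Q$ has fewer than $m$ pool points, return $y_0$.
> 2. Read the labels of the first $m$ pool points in $Q$.
> 3. Let $\hat f_Q$ minimize the empirical error over $\mathcal N$, translated to $Q$, breaking ties by a fixed rule. Return $\hat f_Q^{\rm ext}(x)$.

**Theorem 2.** *Algorithms 1 and 2 form an $(\alpha,\epsilon)$-local learner with success probability at least $9/10$, with the following parameters.*

*(a) If $d\le n$, then $\alpha=1+\gamma$, and a query reads $O(\gamma^{-d(2d+1)}\epsilon^{-2d-2}\log(1/\epsilon))$ labels.*

*(b) If $d>n$, then $\alpha=O(\epsilon^{-1/n})$, and a query reads $O(\epsilon^{-2d-2}\log(1/\epsilon))$ labels.*

*The map $\tilde f$ always lies in $\mathcal F_{\alpha L}$. For $L\ge R$, the pool has size $O(L^d\epsilon^{-d-3}\log(1/\epsilon))$.*

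**Proof.**

*Lipschitz constant.* In the rescaled coordinates, $\tilde f$ is $\alpha$-Lipschitz on each tile and equals $y_0$ on all tile boundaries. Hence it is $\alpha$-Lipschitz everywhere. In case (b) we have $R=O(1/\epsilon)$, which gives the stated slack.

*Error.* Call a core *full* if it has at least $m$ pool points. For a full core $Q$, let $p_Q$ be its probability. Let $\Delta_Q\ge0$ be the excess error of $\hat f_Q$ over the best 1-Lipschitz map on $Q$, under $\mathcal D$ conditioned on $Q$. An optimal global map extends to $\mathbb R^d$ by clipping coordinates, so it is a competitor on every core. Therefore

$$
\operatorname{err}(\tilde f)-\operatorname{opt}(L)\le \Pr_x[x\text{ is in no core}]+\Pr_x[x\text{ is in a core that is not full}]+\sum_{Q\text{ full}}p_Q\Delta_Q .
$$

We bound the expectation of each term by $\epsilon/50$.

For the first term, the random offset gives the bound $2dT/R$.

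For the second, add $x$ to the pool. At most $J$ cores meet the domain, so at most $Jm$ of the $|S|+1$ points lie in cores containing at most $m$ of them. Exchangeability gives the bound $Jm/(|S|+1)$.

For the third, condition on the offset and on which core, if any, contains each pool point. The examples used in a full core are then independent draws from its conditional distribution. The usual bound for a finite class gives $\mathbb E\Delta_Q\le\epsilon/100+O(\sqrt{\log|\mathcal N|/m})\le\epsilon/50$.

All three terms are nonnegative. By Markov's inequality, their sum exceeds $\epsilon$ with probability at most $3/50$.

*Number of labels.* A query reads at most $m$ labels. Substituting the value of $R$ gives the stated bounds on $m$ and $|S|$. ∎

### 4.3 Guarantees for Error Estimation

**Theorem 3.** *For the slacks in Theorem 2, there is an $(\alpha,\epsilon)$-estimator whose number of labels is $O(\epsilon^{-2})$ times the corresponding bound in that theorem.*

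**Proof.** Run the learner with accuracy $\epsilon/2$. With probability at least $9/10$,
$$\operatorname{opt}(\alpha L)\le\operatorname{err}(\tilde f)\le\operatorname{opt}(L)+\epsilon/2.$$
Return the average loss of $\tilde f$ on $O(\epsilon^{-2})$ fresh examples. By Hoeffding's inequality, this is within $\epsilon/2$ of $\operatorname{err}(\tilde f)$ with probability at least $9/10$. ∎

## 5 Lower Bound

We now show that the slack in Theorem 2(b) is optimal up to a constant factor.

**Theorem 4.** *Suppose $d>n$. There is $c=c(Y,d)>0$ such that the following holds whenever $1\le\alpha\le c\,\epsilon^{-1/n}$ and $L$ is sufficiently large in terms of $\epsilon$, $Y$ and $d$. Every $(\alpha,\epsilon)$-estimator needs*

$$\Omega\Big(\sqrt{\log L/\log\log L}\Big)$$

*labels, and every $(\alpha,\epsilon)$-local learner needs $\Omega(\epsilon\sqrt{\log L/\log\log L})$ labels per query. This holds even if $x$ is uniform on $[0,1]^d$, the label is a function of $x$, and the algorithm may adaptively request the label of any point.*

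We construct two random labelings. In both, the labels wind along $x_1$ at an average rate $g$, which accumulates from small fluctuations at many scales. In the first labeling, $(g,0)$ is nearly a gradient, so a Lipschitz map can follow the labels. In the second, $(g,0)$ is nearly divergence-free, and Stokes' theorem prevents this. Each scale contributes so little that a few labels cannot tell the two apart.

**The hierarchy.** Let $k$ be a large even integer, and put

$$\delta=k^{-2},\qquad B=k^6,\qquad M=B^{k+1}.$$

The square $[0,M]^2$ is the cell of level 0. Each cell of level $j\le k$ is divided into a $B\times B$ array of children of level $j+1$. A *column* of children shares a range of $x_1$, and a *row* shares a range of $x_2$. Cells of level $k$ have side $B$ and are called *blocks*. Their children are unit squares.

Every cell $v$ of level at most $k$ carries a list $s_v\in\{\pm1\}^k$, whose mean is denoted $g(v)$. The root has a fixed list of mean zero. The other lists are generated in one of two ways.

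- **Column experiment.** In each cell $v$ of level less than $k$, every column independently draws a uniformly random function $\varphi:[k]\to[k]$. All children in that column receive the list $s_v\circ\varphi$.
- **Row experiment.** The same is done with rows in place of columns.

The last step is the same in both experiments. In each block, every *column* independently draws a uniformly random entry of the block's list, and all unit squares in that column receive this sign. Write $\xi(x_1,x_2)$ for the sign of the unit square at $(x_1,x_2)$, and $g(x_1,x_2)$ for the mean of the list of its block.

**The labels.** By Lemma 7, there are a smooth $\mathbb Z^n$-periodic map $u:\mathbb R^n\to Y$ and a closed $n$-form $\omega$ on $Y$ with $\int_{[0,1]^n}u^*\omega=1$. For $x\in[0,M]^d$, define

$$y(x)=u\big(\xi(x_1,x_2)\,x_1,\ x_3,\dots,x_{n+1}\big).$$

For the circle $\mathbb R/\mathbb Z$, this is simply $\xi x_1 \bmod 1$. Let $\kappa=\max\{1,2\operatorname{Lip}(u)\}$.

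**Proof of Theorem 4.** Take the largest even $k$ with $\kappa M\le L$, so that $k=\Theta(\log L/\log\log L)$. Extend $y$ to $[0,L/\kappa]^d$ by repeated reflection in the faces of $[0,M]^d$, and rescale this larger cube to $[0,1]^d$. Lipschitz constants $\kappa$ and $\alpha\kappa$ become $L$ and $\alpha L$. For some $r\ge1$, the larger cube contains $r^d$ complete copies of $[0,M]^d$ and is covered by $(r+1)^d$ copies. Below, $o(1)$ refers to $k\to\infty$.

*Column experiment.* With probability $1-o(1)$, Lemma 9(a) gives a 2-Lipschitz function $F$ that is congruent to $\xi x_1$ modulo 1 outside a $k^{-1/2}$ fraction of the square. The map $u(F(x_1,x_2),x_3,\dots,x_{n+1})$ is $\kappa$-Lipschitz and agrees with $y$ wherever the congruence holds. Extending it by reflection shows that
$$\operatorname{opt}(L)\le2^dk^{-1/2}\le\epsilon.$$

*Row experiment.* With probability $1-o(1)$, Lemma 10 applied to each complete copy gives

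$$\operatorname{opt}(\alpha L)\ge2^{-d}\big(c_1(\alpha\kappa)^{-n}-3k^{-1/2}\big)\ge8\epsilon .$$

Here $c$ is chosen so that $2^{-d}c_1(c\kappa)^{-n}\ge9$, and $k$ is large.

*Distinguishing the experiments.* Comparing the output of an estimator with $4\epsilon$ identifies the experiment with probability at least $2/3-o(1)$. The two transcript distributions are therefore at total variation distance at least $1/4$. Each label is determined by one value of $\xi$, so by Lemma 8 the estimator needs at least $\sqrt{k/2}$ labels.

A successful local learner has $\operatorname{err}(\tilde f)\le2\epsilon$ in the column case. It has $\operatorname{err}(\tilde f)\ge8\epsilon$ in the row case, because $\tilde f\in\mathcal F_{\alpha L}$. By the multiplicative Chernoff bound, $O(1/\epsilon)$ random test points separate these cases with probability $0.99$. A learner that reads $q$ labels per query thus yields transcripts at distance at least $1/4$ using $O((q+1)/\epsilon)$ labels. Hence $q=\Omega(\epsilon\sqrt k)$ for large $k$. ∎

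## 6 Conclusion

For simple manifolds, a single topological integer determines the slack at which local learning and error estimation become independent of $L$. We have not determined the true growth in $L$ below the threshold, or whether slack exactly 1 is attainable when $2\le d\le n$. We have also not addressed running time. The upper bounds do not use simplicity, but the lower bound needs a class in real homology. This leaves open label spaces such as $\mathbb{RP}^2$, the space of unoriented directions.

## Appendix A: Joining the Boxes

We use the following special case of the shadowing principle, in which the algebraic homomorphism is the pullback under the given map.

**Theorem 5** (Manin, 2019, Theorem 4.1). *Let $Z$ be a compact simply connected Riemannian manifold with minimal model $m_Z:\mathcal M_Z\to\Omega^*Z$. Fix norms on the spaces $V_j\cong\operatorname{Hom}(\pi_j(Z),\mathbb R)$ of degree-$j$ generators. Let $(X,X_0)$ be a $d$-dimensional simplicial pair with the standard metric on simplices, and let $\Phi:X\to Z$ be smooth on each simplex. Suppose that $\Phi|_{X_0}$ is $\Lambda$-Lipschitz, and that $\|\Phi^*m_Z(v)\|_\infty\le\Lambda^j$ for all $j\le d$ and all unit $v\in V_j$.*

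*Then $\Phi$ is homotopic relative to $X_0$ to a $C(\Lambda+1)$-Lipschitz map. The constant $C$ depends on $Z$, $m_Z$, the norms and $d$, and not otherwise on $X$.*

We also use a standard smoothing fact. An $A$-Lipschitz map from a cube to a closed manifold can be approximated uniformly by smooth $O(A)$-Lipschitz maps: embed the manifold in Euclidean space, mollify, and project back. For $A=1$, projecting the straight-line homotopy gives an $O(1)$-Lipschitz homotopy from the map to a close approximation.

**Lemma 6.** *Let $Q=[0,R]^d$ with $R$ a positive integer, and let $f:Q\to Y$ be 1-Lipschitz. There is a $K$-Lipschitz homotopy $h:\partial Q\times[0,1]\to Y$ from $f|_{\partial Q}$ to the constant $y_0$, where $K=O(1)$ if $d\le n$ and $K=O(R^{1/n})$ if $d>n$.*

**Proof.** Put $X=\partial Q\times[0,1]$ and $X_0=\partial Q\times\{0,1\}$. Triangulate $X$ by the standard subdivision of a cubical grid of small constant mesh. Its simplices are $O(1)$-bi-Lipschitz to standard ones. Order the vertices, so that each simplex is identified with a standard simplex.

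*Case $d\le n$.* This is the argument of Ferry and Weinberger. Fix a bi-Lipschitz triangulation of $Y$ with $y_0$ as a vertex. By the Lebesgue number lemma, a mesh depending only on $Y$ and $d$ suffices for $f|_{\partial Q}$ to have a simplicial approximation $f'$. The straight-line homotopy between the two is $O(1)$-Lipschitz. Since $f|_{\partial Q}$ extends over $Q$, some continuous map $X\to Y$ equals $f'$ at one end and $y_0$ at the other.

We modify this map one skeleton at a time, keeping it fixed on $X_0$. The goal is that its restriction to each simplex belongs to a finite list of Lipschitz maps depending only on $Y$ and $d$. This already holds on $X_0$. By homotopy extension, we may move the images of all other vertices to $y_0$.

Suppose the goal has been met below dimension $j$. Then only finitely many maps can occur on the boundary of a $j$-simplex. If $j<d$, the group $\pi_j(Y)$ is finite, so each such boundary map has finitely many extensions up to homotopy relative to the boundary. Fix a Lipschitz representative of each class. Homotope to these representatives on the $j$-simplices outside $X_0$, and extend the homotopy over $X$.

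If $j=d$, fix one Lipschitz extension of each boundary map that has a continuous extension, and substitute it. There are no higher simplices, so the homotopy class need not be preserved. The final map is $O(1)$-Lipschitz.

*Case $d>n=1$.* Use the homotopy $f((1-t)x)$, followed by a geodesic from $f(0)$ to $y_0$.

*Case $d>n\ge2$.* The universal cover $Z$ of $Y$ is compact, and $f$ lifts to a 1-Lipschitz map $Q\to Z$. After an $O(1)$-Lipschitz homotopy, we may replace the lift by a smooth $O(1)$-Lipschitz map $f_1$. Let $\Phi(x,t)=f_1((1-t)x)$ on $X$.

The derivatives of $\Phi$ are $O(1)$ in the spatial directions and $O(R)$ in the direction $t$. An alternating form evaluated on coordinate vectors uses the direction $t$ at most once. Hence $\|\Phi^*m_Z(v)\|_\infty=O(R)$ for unit $v\in V_j$, in every degree $j\le d$.

Since $V_j=0$ for $j<n$, Theorem 5 applies with $\Lambda=O(R^{1/n})$. Project the resulting homotopy to $Y$ and append a geodesic to $y_0$. ∎

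**Proof of Lemma 1.** Let $\operatorname{pr}:\mathbb R^d\to Q$ clip coordinates, let $r(x)$ be the distance from $x$ to $Q$, and let $\bar f=f\circ\operatorname{pr}$. All three maps are 1-Lipschitz. Take $h$ and $K\ge1$ from Lemma 6. For part (b), extend $f$ by $h(\operatorname{pr}(x),\min\{1,r(x)\})$ outside $Q$.

For part (a) we have $K=O(1)$, and we improve the homotopy one coordinate at a time. For $i=0,\dots,d$, we construct a homotopy $H_i(x,t)$ from $\bar f$ to $y_0$ on the region $\{r(x)>D_i\}$. It satisfies the following, with $D_i,K_i=O(\gamma^{-2i})$.

1. It is $K_i$-Lipschitz in $t$.
2. It is locally $(K+i\gamma)$-Lipschitz in $x$.
3. It is locally $(1+i\gamma)$-Lipschitz in $(x_1,\dots,x_i)$ when the other variables are fixed.

Start with $H_0(x,t)=h(\operatorname{pr}(x),t)$, $D_0=0$ and $K_0=K$.

*The sweep.* Given $H_i$, put $\ell=K_i/\gamma$ and $P=2\ell(1+\gamma)/\gamma$. Let $w:[0,P]\to[0,P]$ equal $0$ on $[0,\ell]$, equal $P$ on $[P-\ell,P]$, and be linear in between, where its slope is $1+\gamma$. Let

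$$z(s)=\max\{0,\ 1-\min(s,P-s)/\ell\}.$$

Write $x_{i+1}=jP+s$ with $j\in\mathbb Z$ and $s\in[0,P]$. The homotopy $H_{i+1}$ takes the values $H_i(x',t')$, where $x'$ is $x$ with its $(i+1)$-st coordinate replaced by $jP+s'$. It has four stages of equal duration, each parametrized by $\tau\in[0,1]$.

| Stage | $s'$ | $t'$ |
|---|---|---|
| 1 | $(1-\tau)s+\tau w(s)$ | $0$ |
| 2 | $w(s)$ | $\tau z(s)$ |
| 3 | $(1-\tau)w(s)$ | $z(s)$ |
| 4 | $0$ | $\max\{z(s),\tau\}$ |

Consecutive stages match, the first starts at $\bar f$, and the last ends at $y_0$. Adjacent periods also match. In stages 1 and 2 they give the same $(x',t')$ at their common endpoint. In stages 3 and 4 they both have $t'=1$ there, so both give $y_0$. Since $\|x'-x\|\le P$, we may take $D_{i+1}=D_i+P$.

*Lipschitz constants.* Fix a stage and a value of $\tau$. On each of the intervals $[0,\ell]$, $[\ell,P-\ell]$ and $[P-\ell,P]$, one of two things holds.

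- We have $t'=0$, and $s'$ is $(1+\gamma)$-Lipschitz in $s$. Then $H_{i+1}=\bar f(x')$ is $(1+\gamma)$-Lipschitz in all of $x$.
- The value $s'$ is constant, and $t'$ is $(1/\ell)$-Lipschitz in $s$. Then the dependence on $x_{i+1}$ adds at most $K_i/\ell=\gamma$ to the constants in properties 2 and 3.

This proves properties 2 and 3 for $i+1$. As $|\partial_\tau s'|\le P$ and $|\partial_\tau t'|\le1$, property 1 holds with $K_{i+1}=4((K+d)P+K_i)=O(K_i/\gamma^2)$.

*The extension.* Set $f^{\rm ext}=\bar f$ where $r(x)\le D_d+1$. Elsewhere set

$$f^{\rm ext}(x)=H_d\big(x,\ \min\{1,\ \gamma(r(x)-D_d-1)/K_d\}\big).$$

This map is locally, and hence globally, $(1+(d+1)\gamma)$-Lipschitz on $\mathbb R^d$. It equals $y_0$ once $r(x)\ge D_d+1+K_d/\gamma=O(\gamma^{-2d-1})$. Replacing $\gamma$ by $\gamma/(d+1)$ finishes the proof. ∎

## Appendix B: The Hard Instances

The first lemma is the only place where simplicity of $Y$ is used.

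**Lemma 7.** *The index $n$ is finite, and it is the least $j\ge1$ with $H_j(Y;\mathbb R)\ne0$. There are a smooth map $u:\mathbb R^n/\mathbb Z^n\to Y$ and a closed $n$-form $\omega$ on $Y$ with $\int u^*\omega=1$.*

**Proof.** The group $\pi_1(Y)$ is abelian and finitely generated. If it is infinite, then $n=1$ and some loop is nonzero in $H_1(Y;\mathbb R)$.

Otherwise, the universal cover $Z$ is a closed simply connected manifold. Its homotopy groups are finitely generated and its top real homology is nonzero. By the rational Hurewicz theorem, $n$ is finite, $H_j(Z;\mathbb R)=0$ for $0<j<n$, and $H_n(Z;\mathbb R)\cong\pi_n(Y)\otimes\mathbb R\ne0$. The deck group acts trivially on this space because $Y$ is simple. By transfer, $H_j(Z;\mathbb R)\to H_j(Y;\mathbb R)$ is therefore an isomorphism for $j\le n$.

In both cases some map $S^n\to Y$ is nonzero in real homology. Precompose it with a degree-one map from the torus, smooth the result, and obtain $\omega$ from de Rham's theorem. ∎

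Next we show that few queries cannot distinguish the two experiments.

**Lemma 8.** *For any adaptive algorithm that evaluates $\xi$ at most $q$ times, the transcripts in the two experiments are at total variation distance at most $q^2/(2k)$.*

**Proof.** We reveal random choices only when they are needed. Let $\varphi_v$ be the function that produced the list of cell $v$. Consider a query whose ancestors are $v_0,\dots,v_k$, from the root to the block. To answer it, look up the index $i_k$ drawn by its column in $v_k$. Then compute $i_{j-1}=\varphi_{v_j}(i_j)$ for $j=k,\dots,1$, and return $s_{v_0}(i_0)$. We say that the query *visits* the pairs $(v_j,i_j)$.

A *clash* occurs when a pair $(v,i)$ is visited for the first time, and $(v',i)$ has already been visited for a sibling $v'\ne v$. Only siblings can share a function. So until the first clash, every newly visited pair of positive level receives a fresh uniform value $\varphi_v(i)$ in both experiments. We may therefore couple the experiments to agree up to that time.

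Condition on the history before a query, and fix one earlier query, with cells $v'_j$ and indices $i'_j$. There is at most one level $j$ at which $v_j$ and $v'_j$ are distinct siblings. A clash between the two queries requires that $(v_j,i_j)$ is new and that $i_j=i'_j$ at this level.

If $(v_j,i_j)$ is new, then $i_j$ was freshly drawn, because a previously revealed choice leads to a previously visited pair. The clash thus has probability at most $1/k$. A union bound over the $\binom q2$ pairs of queries completes the proof. ∎

The next lemma turns the stripes into Lipschitz potentials.

**Lemma 9.** *Each of the following holds with probability $1-O(k^{-1/2})$.*

*(a) In the column experiment, there is a 2-Lipschitz $F:[0,M]^2\to\mathbb R$ with $F\equiv\xi x_1\pmod 1$ outside a $k^{-1/2}$ fraction of the square.*

*(b) In the row experiment, there is a 2-Lipschitz $\Psi:[0,M]^2\to\mathbb R$ with $|\Psi|\le2\delta M$ everywhere and $\nabla\Psi=(0,g)$ outside a $k^{-1/2}$ fraction of the square.*

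**Proof.** Consider the column experiment. For a unit square $v$, let $g(v)$ denote its sign. Start with $F=0$ and declare the root *live*. We process the levels in order. When a cell $v$ becomes live, $F$ will be affine on it with gradient $(g(v),0)$.

Let $v$ be a live cell of level at most $k$, with side $s$ and left edge $x_1=a$. Let $g^+(t)$ be the common value of $g$ on its children above $x_1=t$, and put

$$h(x_1)=\int_a^{x_1}\big(g^+(t)-g(v)\big)\,dt .$$

Given the earlier levels, the $B$ column values are independent, with mean $g(v)$ and variance at most 1. Kolmogorov's maximal inequality gives

$$\Pr\big[\max|h|>\delta s/2\big]\le\frac{B(s/B)^2}{(\delta s/2)^2}=4\delta .$$

If this event occurs, leave $F$ unchanged on $v$ and declare no child live. Otherwise proceed as follows. If $v$ is a block, first add to $h$ the constant in $[0,1)$ that makes $F+h$ an integer on the left edge. In either case $|h|\le\delta s$. Now add to $F$ on $v$ the function

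$$\operatorname{median}\{-\operatorname{dist}(x,\partial v),\ h(x_1),\ \operatorname{dist}(x,\partial v)\}.$$

Declare live the children at distance at least $\delta s$ from $\partial v$. On these children the added function equals $h$, so the invariant is preserved. Since $\delta B$ is an integer, they make up a $(1-2\delta)^2\ge1-4\delta$ fraction of $v$.

Each added function vanishes on $\partial v$, so $F$ stays continuous and piecewise affine. Each of its gradients has the form $(b,0)+e$, with $|b|\le1$ and $e\in\{0,\pm e_1,\pm e_2\}$. Hence $F$ is 2-Lipschitz for the $\ell_\infty$ norm. Summing $\delta s$ over the levels gives $|F|\le2\delta M$.

The expected fraction of area lost over all levels is at most $8(k+1)\delta=O(1/k)$. By Markov's inequality, it is at most $k^{-1/2}$ with probability $1-O(k^{-1/2})$. On a live unit square, $F$ has gradient $(\xi,0)$ and is an integer on the left edge. This proves (a).

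If we stop before processing the blocks, the function has gradient $(g,0)$ on every live block and satisfies the same bounds. Down to the blocks, the row experiment is the column experiment with $x_1$ and $x_2$ exchanged. This proves (b). ∎

The last lemma is the source of the exponent $1/n$ in the lower bound.

**Lemma 10.** *There is $c_1=c_1(Y,d)>0$ such that the following holds in the row experiment with probability $1-O(k^{-1/2})$. For every $A\ge\kappa$ and every $A$-Lipschitz $f:[0,M]^d\to Y$, the average of $\rho(f,y)$ is at least $c_1A^{-n}-3k^{-1/2}$.*

**Proof.** The labels do not depend on $x_{n+2},\dots,x_d$. By fixing these coordinates and then averaging over them, we may assume $d=n+1$. By smoothing, we may assume that $f$ is smooth and $O(A)$-Lipschitz. Write $\langle\cdot\rangle$ for the average over $[0,M]^{n+1}$. Put

$$J_f=f^*\omega(e_1,e_3,\dots,e_{n+1}),$$

and define $J_y$ in the same way almost everywhere.

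*The labels correlate with $g$.* For a child $v'$ of $v$, the list $s_{v'}$ consists of $k$ independent draws from $s_v$. Thus

$$\mathbb E[1-g(v')^2\mid s_v]=(1-1/k)(1-g(v)^2).$$

At every point we therefore have $\mathbb E[\xi g]=\mathbb E[g^2]=1-(1-1/k)^k>0.63$. The $B$ top-level rows are independent, so Chebyshev's inequality gives $\langle\xi g\rangle\ge1/2$ with probability $1-O(1/B)$. Assume this event and the event of Lemma 9(b). Neither depends on $f$ or $A$.

With $x_2$ fixed, the integral of $J_y$ over a unit lattice cube in the other variables equals $\xi$. Hence

$$\langle gJ_y\rangle\ge1/2. \tag{1}$$

*A Lipschitz map does not correlate with $g$.* Since $\omega$ is closed, Stokes' theorem gives

$$\Big|\int_{[0,M]^{n+1}}d\Psi\wedge f^*\omega\Big|=\Big|\int_{\partial[0,M]^{n+1}}\Psi\,f^*\omega\Big|=O(\delta A^nM^{n+1}).$$

Wherever $d\Psi=g\,dx_2$, the integrand on the left is $-gJ_f$ times the volume form. On the remaining fraction, which is at most $k^{-1/2}$, both this integrand and $gJ_f$ are $O(A^n)$. It follows that

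$$|\langle gJ_f\rangle|=O\big(A^n(\delta+k^{-1/2})\big). \tag{2}$$

*The difference is controlled by the error.* Let $p_1,p_2:Y\times Y\to Y$ be the projections. The closed form $p_1^*\omega-p_2^*\omega$ pulls back to zero on the diagonal, so it is exact on a tubular neighborhood of the diagonal. Multiplying a primitive by a cutoff function, we can write

$$p_1^*\omega-p_2^*\omega=d\beta+\nu,$$

where $\beta$ and $\nu$ are smooth on $Y\times Y$ and $\nu$ vanishes near the diagonal. In particular, $|\nu_{(a,b)}|=O(\rho(a,b))$.

Fix $x_2$, and divide the range of the other $n$ variables into lattice cubes $W$ of side $B$. On each $W$, the function $g$ is constant. The map $y$ is piecewise smooth and $\kappa$-Lipschitz on $W$. Indeed, it is continuous across integer values of $x_1$, where $u(x_1,\cdot)=u(-x_1,\cdot)$ by periodicity. Pulling the decomposition back by $(f,y)$ and applying Stokes' theorem gives

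$$\Big|\int_W(J_f-J_y)\Big|\le\Big|\int_{\partial W}(f,y)^*\beta\Big|+\Big|\int_W(f,y)^*\nu\Big|=O\Big(A^{n-1}B^{n-1}+A^n\int_W\rho(f,y)\Big).$$

Since $|g|\le1$, summing over $W$ and integrating over $x_2$ yields

$$|\langle gJ_f\rangle-\langle gJ_y\rangle|=O\big(A^n(B^{-1}+\langle\rho(f,y)\rangle)\big). \tag{3}$$

Combining (1), (2) and (3) gives $1/2\le CA^n\big(\langle\rho(f,y)\rangle+3k^{-1/2}\big)$ for some $C=C(Y,d)$. The lemma follows with $c_1=1/(2C)$. ∎
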